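# A Smoothed Analysis of the Sparsified Normal Equations Preconditioner for Linear and Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Bergamaschi, Gondzio, Martínez, Pearson and Pougkakiotis precondition a regularized interior point method by deleting the columns whose barrier weights fall below a threshold. We ask how many columns survive, and whether a rule that never inspects the constraint matrix can have a convergence guarantee independent of that matrix. We answer both questions for an arbitrary, unperturbed matrix, when the costs and bounds carry independent noise of bounded density. At a central point, the number of linearly dependent columns kept and the error of the preconditioned conjugate gradient method satisfy two binomial bounds, which are dual to each other and essentially attained. The convergence bound is superlinear, improves as the barrier parameter decreases, and involves neither the constraint matrix nor the dual regularization. We then extend the analysis to inexact, infeasible and adaptively generated iterates.

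## 1 Introduction

We study linear and convex quadratic programming (LP and QP) problems with explicit lower bounds,
$$
\min_x\ \big(c^Tx+\tfrac12x^TQx\big),\quad\text{s.t.}\quad Ax=b,\quad x\ge \ell, \tag{1.1}
$$
where $A\in\mathbb R^{m\times n}$ and $Q\succeq0$. The shift $s=x-\ell$ gives the standard form. No assumption is made on the rank, scaling or sparsity of $A$.

The interior point–proximal method of multipliers (IP–PMM) [2] solves (1.1) through a sequence of regularized Newton systems. For diagonal $Q$ these reduce to normal equations with matrix $AGA^T+\delta I$, where $G$ is diagonal and $\delta$ is the dual regularization parameter. Bergamaschi et al. [1] solve them by preconditioned conjugate gradients (PCG). Once the barrier parameter $\mu$ is at most one, their preconditioner omits every column with $G_{jj}<C\mu$. They prove that the preconditioned spectrum lies in
$$
\big[\,1,\ 1+C\mu\,\sigma_{\max}^2(A)/\delta\,\big]. \tag{1.2}
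$$
The construction and its analysis are extended in [3].

This leaves two matters open. The purpose of dropping columns is to save memory, but neither paper bounds the number of columns kept. Also, (1.2) depends on $A$ and $\delta$, and does not explain the observation in [1] that large eigenvalues tend to be few. In the worst case nothing better is true: Section 5 gives, for every $A$, data for which nothing is dropped and data for which the preconditioner is a multiple of the identity.

Other preconditioners obtain their guarantees by working on $A$. Basis preconditioners require a rank-revealing selection of columns [5,6,7], and the resulting bounds involve either a condition measure of $A$ or, for a basis of locally maximal volume, a polynomial in the dimensions. Randomized preconditioners sketch the scaled matrix [8,9]. Constraint reduction [4] selects columns by their slacks, but uses them to change the search direction. Smoothed analyses exist for the condition number and termination phase of interior point methods [10,11], and for conjugate gradients [12]. The closest of these is due to Spielman and Teng [11], who bound the duality gap at which the smallest slacks identify the optimal basis. All three analyses perturb the matrix.

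We keep $A$ and $Q$ fixed, and assume that the entries of $c$ and $\ell$ are independent, with densities at most $\phi$ and $\psi$ respectively. For an LP, and up to regularization corrections made explicit in Theorem 3.3, the rule of [1] then satisfies at each central point
$$
\mathbb P(\text{at least } m+k \text{ columns are kept})\le\binom nk\Big(\frac{\phi}{\sqrt C}\Big)^k,
$$
$$
\mathbb E(\text{relative PCG error after } k \text{ steps})\le\binom nk\big(\psi\sqrt C\,\mu\big)^k .
$$
These bounds do not require a basis to have been identified, or any basis to be well conditioned. We are not aware of an earlier bound of either kind.

The proof compares both quantities with sums of principal minors, and recognizes the minors as Jacobians of the central point with respect to the data. The noise model, and the device of integrating over some costs while freezing the others, come from isolation lemmas [13,14]. The determinant estimate is analogous to those of Minami [15] and Graf and Vaghi [16] for random Schrödinger operators.

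Section 2 describes the preconditioner and the model. Section 3 proves the two bounds. Section 4 treats fixed memory budgets, non-central iterates and complete runs. Section 5 shows that the bounds are sharp, and Section 6 concludes.

**Notation:** Subscripts denote components, and $\|\cdot\|$ is the Euclidean norm. For an index set $T$, $A_T$ is a column submatrix and $B_{TT}$ is a principal submatrix. We write $\chi_k(B)=\sum_{|T|=k}\det B_{TT}$, which is the $k$-th elementary symmetric function of the eigenvalues of $B$. Finally, $a_+=\max\{a,0\}$ and $\mathbf 1$ is the vector of ones.

## 2 Algorithmic Framework

Fix parameters $\mu,\rho,\delta>0$ and proximal estimates $\zeta\in\mathbb R^n$, $\eta\in\mathbb R^m$. A triple $(x,y,z)$ is *interior* if $s=x-\ell>0$ and $z>0$. The *central point* targeted by IP–PMM is the interior solution of
$$
c+Qx-A^Ty-z+\rho(x-\zeta)=0,\qquad Ax+\delta(y-\eta)-b=0,\qquad s_jz_j=\mu\ \ \text{for all } j. \tag{2.1}
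$$
Eliminating $y$ gives
$$
z=H(s+\ell)+c-g,\qquad s_jz_j=\mu,\qquad H=Q+\rho I+\delta^{-1}A^TA\succ0, \tag{2.2}
$$
where $g=\rho\zeta+A^T(\eta+b/\delta)$. This is the stationarity condition of the strictly convex function $\frac12s^THs+(H\ell+c-g)^Ts-\mu\sum_j\ln s_j$, whose sublevel sets are compact. Hence the central point exists and is unique for all data.

At any interior triple, let $\Theta$ be diagonal with entries $\Theta_j=s_j/z_j$, and let $F=Q+\rho I+\Theta^{-1}$. Partition the indices into a kept set $\mathcal K$ and a dropped set $\mathcal D$. The normal equations matrix and its preconditioner are
$$
M=AF^{-1}A^T+\delta I,\qquad P=A_{\mathcal K}(F_{\mathcal{KK}})^{-1}A_{\mathcal K}^T+\delta I. \tag{2.3}
$$
For diagonal $Q$ this is the preconditioner of [1], and for general $Q$ it is that of [3, Section 2.2]. The dropping rule of [1] is
$$
\mathcal D=\{j:\ 1/F_{jj}<\theta\},\qquad\theta=C\min\{\mu,1\}. \tag{2.4}
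$$
If $\theta(\rho+\max_jQ_{jj})<1$, this rule implies
$$
\Theta_j\ge\theta\quad(j\in\mathcal K),\qquad\qquad \Theta_j\le\bar\theta\quad(j\in\mathcal D), \tag{2.5}
$$
with $\bar\theta=\theta/(1-\theta(\rho+\max_jQ_{jj}))$. Our upper bounds use only (2.5), for arbitrary fixed $\theta,\bar\theta>0$. Put
$$
\tau=\sqrt{\mu/\theta},\qquad t=\sqrt{\mu\bar\theta}.
$$
At the central point $\Theta_j=\mu/z_j^2=s_j^2/\mu$. Thus kept columns have $z_j\le\tau$, and dropped columns have $s_j\le t$. For (2.4) with $\mu\le1$ we have $\tau=C^{-1/2}$, and $t\sim\sqrt C\mu$ as $\mu\to0$ with $\rho$ bounded.

We measure memory by the *surplus*
$$
\nu(\mathcal K)=\dim\{v:\ \operatorname{supp}v\subseteq\mathcal K,\ Av=0,\ Qv=0\}.
$$
Adding an index to $\mathcal K$ raises the surplus by zero or one. Moreover $|\mathcal K|\le\bar m+\nu(\mathcal K)$, where $\bar m=\operatorname{rank}[A^T\ \ Q]$. For an LP, $\bar m\le m$.

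Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $P^{-1}M$. Let $\mathrm{err}_k$ be the relative $M$-norm error after $k$ PCG steps in exact arithmetic, maximized over all initial errors. For $\epsilon\in(0,1)$, let $N_\epsilon=\min\{k:\mathrm{err}_k\le\epsilon\}$.

We use two standard facts [17]. First, $\mathrm{err}_k\le\max_i|q(\lambda_i)|$ for every polynomial $q$ of degree at most $k$ with $q(0)=1$. Second, if $\lambda_m\ge1$ and at most $d$ eigenvalues exceed $\bar\lambda\geq1$, then
$$
N_\epsilon\le d+\Big\lceil\tfrac12\sqrt{\bar\lambda}\,\ln(2/\epsilon)\Big\rceil. \tag{2.6}
$$

All data other than $c$ and $\ell$ are deterministic, as are the parameters in (2.1) and (2.5). Adaptive parameters are treated in Section 4. Each result uses one or both of the following assumptions.

**Assumption 1.** Given $\ell$, the entries of $c$ are independent, with densities at most $\phi$.

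**Assumption 2.** Given $c$, the entries of $\ell$ are independent, with densities at most $\psi$.

For instance, one may take any problem, raise each cost by a uniform amount in $[0,1/\phi]$, and relax each bound by a uniform amount in $[0,1/\psi]$. This preserves primal and dual feasibility.

## 3 Spectral Analysis

### 3.1 Two deterministic inequalities

Both parts of the analysis involve the matrix
$$
\Pi=\Theta^{1/2}(\Theta+H^{-1})^{-1}\Theta^{1/2},\qquad\text{for which}\qquad I-\Pi=(I+\Theta^{1/2}H\Theta^{1/2})^{-1}.
$$
We also set $\Gamma=(I+\rho\Theta)^{1/2}(I-\Pi)(I+\rho\Theta)^{1/2}$. The matrices $\Pi$, $I-\Pi$ and $\Gamma$ are positive definite.

**Lemma 3.1.** *At any interior triple and for any partition, the following hold for all $k\geq 0$.*

*(a) $\binom{\nu(\mathcal K)}k\le\chi_k(\Gamma_{\mathcal{KK}})$.*

*(b) Let $\pi_1\ge\pi_2\ge\cdots$ be the eigenvalues of $\Pi_{\mathcal{DD}}$, followed by zeros. Then $0\le1-1/\lambda_i\le\pi_i$ for all $i\le m$, and $\mathrm{err}_k\le\chi_k(\Pi_{\mathcal{DD}})$.*

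*Proof.* (a) With $W=\Theta^{-1}+\rho I$ we have
$$
\Gamma=W^{1/2}(W+Q+\delta^{-1}A^TA)^{-1}W^{1/2}.
$$
If $Av=0$ and $Qv=0$, then $\Gamma W^{1/2}v=W^{1/2}v$. Since $W$ is diagonal, $\Gamma_{\mathcal{KK}}$ has the eigenvalue one with multiplicity at least $\nu(\mathcal K)$. Its other eigenvalues are positive, and the claim follows.

(b) We may assume $\mathcal D\neq\emptyset$. Let $\Sigma=((F^{-1})_{\mathcal{DD}})^{-1}$ and $B=(AF^{-1})_{\mathcal D}$. Block inversion of $F$ gives
$$
M-P=B\Sigma B^T\succeq0,
$$
so $\lambda_m\ge1$. From $F^{-1}\preceq\Theta$ we obtain $\Sigma\succeq\Theta_{\mathcal{DD}}^{-1}$. The Woodbury identity, applied to $\Theta^{-1}+H=F+\delta^{-1}A^TA$, yields
$$
Y:=\big((\Theta^{-1}+H)^{-1}\big)_{\mathcal{DD}}=\Sigma^{-1}-B^TM^{-1}B .
$$
The numbers $1-1/\lambda_i$ are the eigenvalues of $M^{-1}B\Sigma B^T$. Its nonzero eigenvalues are those of $B^TM^{-1}B\Sigma=I-Y\Sigma$, which is similar to
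$$
I-Y^{1/2}\Sigma Y^{1/2}\ \preceq\ I-Y^{1/2}\Theta_{\mathcal{DD}}^{-1}Y^{1/2}.
$$
The right-hand side has the same eigenvalues as $I-\Theta_{\mathcal{DD}}^{-1/2}Y\Theta_{\mathcal{DD}}^{-1/2}=\Pi_{\mathcal{DD}}$. This proves $1-1/\lambda_i\le\pi_i$.

For $k\ge m$ the error is zero. For $k<m$ take $q(\lambda)=\prod_{i\le k}(1-\lambda/\lambda_i)$, which vanishes at $\lambda_1,\dots,\lambda_k$. If $j>k\geq i$, then $0\le1-\lambda_j/\lambda_i\le1-1/\lambda_i$. Hence $\mathrm{err}_k\le\pi_1\cdots\pi_k\le\chi_k(\Pi_{\mathcal{DD}})$. ∎

### 3.2 Averaging over the data

At the central point, the principal minors of $I-\Pi$ and $\Pi$ are Jacobian determinants. They therefore disappear on integration, and with them all dependence on $A$ and $Q$.

**Lemma 3.2.** *Let $f\ge0$ be an integrable Borel function on $(0,\infty)$, and let $T$ be a fixed set of $k$ indices. Under Assumptions 1 and 2 respectively, the central point satisfies*
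$$
\mathbb E\Big[\det(I-\Pi)_{TT}\prod_{j\in T}f(z_j)\Big]\le\Big(\phi\int_0^\infty f\Big)^k, \tag{3.1}
$$
$$
\mathbb E\Big[\det\Pi_{TT}\prod_{j\in T}f(s_j)\Big]\le\Big(\psi\int_0^\infty f\Big)^k. \tag{3.2}
$$

*Proof.* Fix $\ell$. Substituting $s_j=\mu/z_j$ in (2.2) expresses $c$ as a smooth function of $z>0$. This function is a bijection onto $\mathbb R^n$, and its derivative $I+H\Theta$ is nonsingular. So $z$ depends smoothly on $c$, with
$$
\frac{\partial z}{\partial c}=(I+H\Theta)^{-1}=\Theta^{-1/2}(I-\Pi)\Theta^{1/2}.
$$
Now fix $c_j$ for $j\notin T$. A diagonal similarity preserves principal minors, so the map $c_T\mapsto z_T$ has Jacobian determinant $\det(I-\Pi)_{TT}>0$.

This map is also injective. Suppose that $c$ and $c'$ agree outside $T$ and that $z_T=z_T'$. Then $s_T=s'_T$, so $(s-s')^T(c-c')=0$. By (2.2),
$$
(s-s')^TH(s-s')=(s-s')^T(z-z')=-\mu\sum_j\frac{(s_j-s_j')^2}{s_js_j'}\le0 .
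$$
Hence $s=s'$, $z=z'$ and $c=c'$.

The change of variables formula now gives
$$
\int_{\mathbb R^k}\det(I-\Pi)_{TT}\prod_{j\in T}f(z_j)\,dc_T\le\int_{(0,\infty)^k}\prod_{j\in T}f(z_j)\,dz_T=\Big(\int_0^\infty f\Big)^k.
$$
The conditional density of $c_T$ is at most $\phi^k$, which proves (3.1).

For (3.2), fix $c$ and rewrite (2.2) as $s=H^{-1}z-\ell-H^{-1}(c-g)$. This is a system of the same form, with $(z,s,H,c)$ replaced by $(s,z,H^{-1},-\ell)$ and a different constant term. The replacement turns $\Theta$ into $\Theta^{-1}$ and $I-\Pi$ into $\Pi$. The argument above used only the positive definiteness of $H$, so it applies again. ∎

### 3.3 Memory and convergence at central points

Primal regularization contributes a correction that depends on the size of $s$. To state it, fix any $R>0$ and let $n_R=\#\{j:\mu\Theta_j>R^2\}$. At the central point this counts the indices with $s_j>R$.

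**Theorem 3.3.** *Let $A$, $Q\succeq0$ and $b$ be arbitrary, and let the partition at the central point satisfy (2.5). For all $k\ge0$:*

*(a) Under Assumption 1,*
$$
\mathbb E\binom{(\nu(\mathcal K)-n_R)_+}{k}\le\binom nk\big(\phi(\tau+\rho R)\big)^k .
$$

*(b) Under Assumption 2,*
$$
\mathbb E\,\mathrm{err}_k\le\binom nk(\psi t)^k .
$$

*Proof.* (a) Let $\mathcal K_0=\{j:\mu/R\le z_j\le\tau\}$. At most $n_R$ indices of $\mathcal K$ lie outside $\mathcal K_0$, so $\nu(\mathcal K)\le\nu(\mathcal K_0)+n_R$. Put
$$
f(w)=(1+\rho\mu/w^2)\,1_{\{\mu/R\le w\le\tau\}},\qquad\text{so that}\qquad\int_0^\infty f\le\tau+\rho R.
$$
Since $\Theta_j=\mu/z_j^2$, we have
$$
\chi_k(\Gamma_{\mathcal K_0\mathcal K_0})=\sum_{|T|=k}\det(I-\Pi)_{TT}\prod_{j\in T}f(z_j),
$$
where $T$ ranges over all $k$-subsets of $\{1,\dots,n\}$. Lemma 3.1(a) and (3.1) give
$$
\mathbb E\binom{\nu(\mathcal K_0)}k\le\binom nk\big(\phi(\tau+\rho R)\big)^k. \tag{3.3}
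$$

(b) Let $\mathcal D_0=\{j:s_j\le t\}\supseteq\mathcal D$. Lemma 3.1(b), and (3.2) with $f=1_{(0,t]}$, give
$$
\mathrm{err}_k\le\chi_k(\Pi_{\mathcal D_0\mathcal D_0}),\qquad\mathbb E\,\chi_k(\Pi_{\mathcal D_0\mathcal D_0})\le\binom nk(\psi t)^k. \tag{3.4}
$$
This completes the proof. ∎

From now on we write
$$
\Lambda_c=n\phi(\tau+\rho R),\qquad\Lambda_\ell=n\psi t .
$$

**Corollary 3.4.** *In the setting of Theorem 3.3, Assumption 1 gives*
$$
\mathbb E\big(|\mathcal K|-n_R\big)\le\bar m+\Lambda_c,\qquad\mathbb P\big(|\mathcal K|\ge\bar m+n_R+k\big)\le\Lambda_c^k/k!,
$$
*and Assumption 2 gives*
$$
\mathbb E\,N_\epsilon\le e\Lambda_\ell+\ln(1/\epsilon)+2,\qquad\mathbb P(\lambda_k\ge2)\le(2\Lambda_\ell)^k/k!\quad(1\le k\le m).
$$

*Proof.* The first pair follows from Theorem 3.3(a) and Markov's inequality. Put $a=e\Lambda_\ell+\ln(1/\epsilon)$. Then $\mathbb P(N_\epsilon>k)\le\epsilon^{-1}\Lambda_\ell^k/k!\le e^{a-k}$, and $\sum_{k\ge0}\min\{1,e^{a-k}\}\le a+2$. Finally, $\lambda_k\ge2$ implies $\pi_1\cdots\pi_k\ge2^{-k}$, so the last bound follows from (3.4). ∎

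**Remark 1.** With $\delta$ proportional to $\mu$, the interval (1.2) stays fixed as $\mu\to0$. In contrast, $\Lambda_\ell\sim n\psi\sqrt C\mu$ tends to zero, uniformly in $A$ and $\delta$. The bound (1.2) remains valid for diagonal $Q$, and may be the better one early in a run. The last estimate of Corollary 3.4 supports the low-rank updates of [1], since the number of eigenvalues above two has a Poisson-type tail.

**Remark 2.** The correction involving $R$ vanishes with $\mu$ for solvable problems. Let $(x^*,y^*,z^*)$ be optimal and let $\rho=\delta=\mu$. Subtracting the optimality conditions from (2.1), and using $(s-s^*)^T(z-z^*)\le n\mu$, gives
$$
(x-x^*)^T(x-\zeta)+(y-y^*)^T(y-\eta)\le n .
$$
Hence $\|x-x^*\|^2\le2n+\|x^*-\zeta\|^2+\|y^*-\eta\|^2$. A bound on the optimal solution therefore gives $n_R=0$ for an $R$ independent of $\mu$, and then $\rho R=O(\mu)$.

## 4 Algorithmic Consequences

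### 4.1 A fixed memory budget

The threshold trades one bound against the other, since $\tau t=\mu$ when $\theta=\bar\theta$. One can avoid choosing a threshold by fixing the number of columns instead.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold, let $1\le p\le n-\bar m$ be an integer, and let $u>0$. At the central point keep the $\bar m+p$ columns with the largest $\Theta_j$. With probability at least $1-e^{-p}-e^{-u}$, either $15n\phi\rho\|s\|_\infty>p$ or*
$$
\mathrm{err}_k\le\exp\Big(\frac{41\,n^2\phi\psi\mu}{p}+u-k\Big)\qquad\text{for all }k .
$$

*Proof.* Take $\tau=p/(2e^2n\phi)$, $R=\tau/\rho$ and $t=\mu/\tau$, so that $\Lambda_c=p/e^2$. By (3.3),
$$
\mathbb P(\nu(\mathcal K_0)\ge p)\le(p/e^2)^p/p!\le e^{-p}.
$$
Suppose that $\nu(\mathcal K_0)<p$ and $15n\phi\rho\|s\|_\infty\le p$. Then $\|s\|_\infty\le R$, so $\mathcal K_0=\{j:z_j\le\tau\}$. This set has fewer than $\bar m+p$ elements and carries the largest weights, so all of it is kept. Hence $\mathcal D\subseteq\mathcal D_0$.

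By (3.4), the sum $\sum_ke^k\chi_k(\Pi_{\mathcal D_0\mathcal D_0})$ has expectation at most $\exp(e\Lambda_\ell)$. Here $e\Lambda_\ell=2e^3n^2\phi\psi\mu/p$, and $2e^3<41$. Markov's inequality finishes the proof. ∎

### 4.2 Arbitrary iterates

Actual iterates are not central, and the proximal estimates used to compute them depend on the random data. We handle both difficulties by comparing every interior triple with one reference central point $(\hat x,\hat y,\hat z)$, defined by fixed $\mu,\rho,\delta,\zeta,\eta$. Hats denote quantities at that point.

For an interior triple, let $r_d$ and $r_p$ be the left-hand sides of the first two equations in (2.1), and let $\omega_j=s_jz_j/\mu$. Define the computable proximity measure
$$
h=\frac1{\min_j\sqrt{\omega_j}}\left(\sum_j(\sqrt{\omega_j}-1)^2+\frac{\|r_d\|^2}{4\rho\mu}+\frac{\|r_p\|^2}{4\delta\mu}\right).
$$
The next lemma is a regularized form of the usual monotonicity argument for primal-dual methods (see, e.g., [18]).

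**Lemma 4.2.** *For $L\ge2$, the set $\mathcal J=\{j:\Theta_j/\hat\Theta_j\notin[L^{-2},L^2]\}$ has at most $4h/L$ elements.*

*Proof.* Write $\Delta x=x-\hat x$, and similarly for $y$ and $z$. Then $\Delta z=(Q+\rho I)\Delta x-A^T\Delta y-r_d$ and $A\Delta x=r_p-\delta\Delta y$. Therefore
$$
\Delta x^T\Delta z\ge\rho\|\Delta x\|^2-\Delta x^Tr_d+\delta\|\Delta y\|^2-\Delta y^Tr_p\ge-\frac{\|r_d\|^2}{4\rho}-\frac{\|r_p\|^2}{4\delta}.
$$
Put $a_j=(\Theta_j/\hat\Theta_j)^{1/2}$, so that $s_j/\hat s_j=\sqrt{\omega_j}\,a_j$ and $z_j/\hat z_j=\sqrt{\omega_j}/a_j$. Then
$$
\Delta x_j\Delta z_j/\mu=(\sqrt{\omega_j}-1)^2-\sqrt{\omega_j}\,(a_j+a_j^{-1}-2).
$$
Combining the two displays gives $\sum_j(a_j+a_j^{-1}-2)\le h$. Every term is nonnegative, and each $j\in\mathcal J$ contributes at least $(L-1)^2/L\ge L/4$. ∎

**Theorem 4.3.** *Fix $L\ge2$, $\kappa\in(0,1]$ and $u>0$. Each statement below holds with probability at least $1-e^{-u}$, simultaneously for all interior triples and all partitions satisfying (2.5).*

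*(a) Under Assumption 1,*
$$
\nu(\mathcal K)\le n_R+4h/L+2L\Lambda_c+2u.
$$

*(b) Under Assumption 2, the number of eigenvalues of $P^{-1}M$ outside $[1,\,1+\kappa L^2]$ is at most*
$$
4h/L+6L\Lambda_\ell/\kappa+2u .
$$
*Here $M$ and $P$ may be formed with any regularization parameters $\rho'\in(0,\rho]$ and $\delta'\ge\delta$.*

*Proof.* In both parts, the exceptional event depends only on the reference point.

(a) Let $\mathcal K_1=\{j:\mu/(LR)\le\hat z_j\le L\tau\}$. Apply (3.3) with $L\tau$ and $LR$ in place of $\tau$ and $R$, and sum over $k$. This gives $\mathbb E\,2^{\nu(\mathcal K_1)}\le\exp(L\Lambda_c)$. Since $1/\ln2<2$, we have $\nu(\mathcal K_1)\le2(L\Lambda_c+u)$ with probability at least $1-e^{-u}$.

If $j\in\mathcal K\setminus\mathcal J$ and $\mu\Theta_j\le R^2$, then $\theta/L^2\le\hat\Theta_j\le L^2R^2/\mu$, which says that $j\in\mathcal K_1$. Thus $\nu(\mathcal K)\le\nu(\mathcal K_1)+|\mathcal J|+n_R$, and Lemma 4.2 applies.

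(b) Put
$$
f(w)=\big(1+\min\{L^2,t^2/w^2\}\big)1_{\{w\le Lt\}},\qquad\text{so that}\qquad\int_0^\infty f\le3Lt.
$$
Let $\Phi=\operatorname{diag}(f(\hat s_j))$, and let $d$ count the eigenvalues of $\Phi^{1/2}\hat\Pi\Phi^{1/2}$ exceeding $\kappa$. Expanding in principal minors and using (3.2),
$$
\mathbb E\,2^d\le\mathbb E\det\big(I+\kappa^{-1}\Phi^{1/2}\hat\Pi\Phi^{1/2}\big)\le\exp(3L\Lambda_\ell/\kappa).
$$
So $d\le6L\Lambda_\ell/\kappa+2u$ with probability at least $1-e^{-u}$.

The eigenvalues of $\Phi^{1/2}\hat\Pi\Phi^{1/2}$ are those of the pencil $(\Phi\hat\Theta,\ \hat\Theta+H^{-1})$. Hence there is a subspace $V$ of codimension at most $d+|\mathcal J|$ on which
$$
v_{\mathcal J}=0,\qquad v^T\Phi\hat\Theta v\le\kappa\,v^T(\hat\Theta+H^{-1})v. \tag{4.1}
$$
Let $j\in\mathcal D\setminus\mathcal J$. Then $\hat\Theta_j\le L^2\bar\theta$, so $\hat s_j\le Lt$. Also $\Theta_j/\hat\Theta_j\le\min\{L^2,t^2/\hat s_j^2\}$. Consequently $\Theta_j+\hat\Theta_j\le f(\hat s_j)\hat\Theta_j$.

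Let $H'$ be formed with $\rho'$ and $\delta'$, so that $H'\preceq H$. Since $\kappa\le1$, (4.1) gives for $v\in V$
$$
\sum_{j\in\mathcal D}\Theta_jv_j^2\le\kappa\Big(\sum_{j\in\mathcal K}\hat\Theta_jv_j^2+v^TH^{-1}v\Big)\le\kappa L^2\Big(\sum_{j\in\mathcal K}\Theta_jv_j^2+v^T(H')^{-1}v\Big).
$$
It follows that, for nonzero $v\in V$,
$$
\frac{\sum_{j\in\mathcal D}\Theta_jv_j^2}{v^T(\Theta+(H')^{-1})v}\le\frac{\kappa L^2}{1+\kappa L^2}.
$$
The pencil with this Rayleigh quotient has as its eigenvalues the numbers $\pi_i$ of Lemma 3.1 for the given triple. By the Courant–Fischer theorem, at most $d+|\mathcal J|$ of them exceed $\kappa L^2/(1+\kappa L^2)$. The inequality $1\le\lambda_i\le1/(1-\pi_i)$ completes the proof. ∎

**Remark 3.** Restrict attention to triples with $h\le\bar h$, and put $\Lambda'=\Lambda_\ell+\ln(2/\epsilon)$. In (a), take $L=2+(\bar h/\Lambda_c)^{1/2}$. In (b), take either $\kappa=1$ and $L=2+(\bar h/\Lambda')^{1/2}$, or $\kappa=L^{-2}$ and $L=2+(\bar h/\Lambda_\ell)^{1/4}$, and apply (2.6). Under both assumptions, with probability at least $1-3e^{-u}$,
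$$
\begin{aligned}
\nu(\mathcal K)&\le n_R+O\big(\Lambda_c+(\bar h\Lambda_c)^{1/2}+u\big),\\
N_\epsilon&=O\big(\Lambda'+\min\{(\bar h\Lambda')^{1/2},\ \bar h^{3/4}\Lambda_\ell^{1/4}\}+u\big),
\end{aligned} \tag{4.2}
$$
with absolute constants. In a narrow neighbourhood, where $\bar h=O(1)$, these have the same order as the bounds at the central point.

### 4.3 A complete run

Fix $\beta\ge1$, $C>0$ and $0<\mu_{\min}\le\mu_{\max}\le1$ with $C\mu_{\max}(\beta\mu_{\max}+\max_jQ_{jj})\le\frac12$. Consider an interior iterate with $\mu'=s^Tz/n\in[\mu_{\min},\mu_{\max}]$ and regularization parameters $\rho',\delta'>0$. We call it *admissible* if
$$
\min_js_jz_j\ge\mu'/\beta,\qquad\rho'\le\beta\mu',\qquad\delta'\ge\mu'/\beta,\qquad\|x\|,\|s\|,\|y\|\le\beta\sqrt n,
$$
$$
\|Ax-b\|\le\beta\sqrt n\,\mu',\qquad \|c+Qx-A^Ty-z\|\le\beta\sqrt n\,\mu'.
$$
These conditions describe a bounded, wide, infeasible neighbourhood. They do not restrict how the iterate was computed.

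**Corollary 4.4.** *Let Assumptions 1 and 2 hold. Fix $\epsilon,\xi\in(0,1)$ and put $u=\ln\big(3(1+\log_2(\mu_{\max}/\mu_{\min}))/\xi\big)$. With probability at least $1-\xi$, the rule (2.4) satisfies, at every admissible iterate,*
$$
|\mathcal K|\le\bar m+O\big(n\phi^{1/2}C^{-1/4}+nC\mu'^2+u\big),
$$
$$
N_\epsilon=O\Big(\min\big\{n\alpha^{1/2}+\sqrt{n\ln(2/\epsilon)},\ \ n\alpha^{1/4}+\ln(2/\epsilon)\big\}+u\Big),\qquad\alpha=\psi\sqrt C\mu'.
$$
*The constants depend only on $\beta$.*

*Proof.* Use one reference point for each $\mu=2^{-i}\mu_{\max}\ge\mu_{\min}$, $i=0,1,\dots$, with
$$
\rho=\beta\mu,\quad\delta=\frac{\mu}{2\beta},\quad\zeta=0,\quad\eta=0,\quad\theta=\frac{C\mu}2,\quad\bar\theta=2C\mu,\quad R=\frac\tau\rho .
$$
Assign an iterate to the reference point with $\mu/2<\mu'\le\mu$. Then (2.5) holds, $\rho'\le\rho$ and $\delta'\ge\delta$.

We have $\omega_j\ge1/(2\beta)$, $\sum_j(\sqrt{\omega_j}-1)^2\le2n$, and $\|r_d\|,\|r_p\|=O(\sqrt n\mu)$. Hence $h=O(n)$. Moreover,
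$$
\Lambda_c=O(n\phi/\sqrt C),\qquad\Lambda_\ell=O(n\alpha),\qquad n_R\le R^{-2}\sum_js_j^2/\omega_j=O(nC\mu'^2).
$$
Apply (4.2) and take a union bound over the reference points. The terms linear in $\Lambda_c$, $\Lambda_\ell$ or $\Lambda'$ are absorbed when these quantities are at most $n$. Otherwise the corresponding claim is trivial, because $|\mathcal K|\le n$ and, by Lemma 3.1(b), $N_\epsilon\le n+1$. ∎

## 5 Examples

We first show that the noise cannot be removed. Let $A$ be arbitrary, $Q=0$, $\ell=0$ and $\rho=\delta=\mu\le1$.

- Take $c=0$, $b=A\mathbf 1$, $\zeta=0$ and $\eta=0$. The central point is $(\mathbf 1,0,\mu\mathbf 1)$, and (2.4) keeps every column once $2C\mu^2\le1$.
- Take $c=\mathbf 1$, $b=0$, $\zeta=\mu\mathbf 1$ and $\eta=A\mathbf 1$. The central point is $(\mu\mathbf 1,0,\mathbf 1)$. For $C\ge1$ every column is dropped, and $P^{-1}M=I+AA^T/(1+\mu^2)$.

With noise, the simplest matrices are already essentially the worst ones.

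**Proposition 5.1.** *Let $Q=0$, $b=0$, $\zeta=0$ and $\eta=0$, and use (2.4) at the central point.*

*(a) Let $A=0$ and $\ell=0$, let the $c_j$ be independent and uniform on $[0,1/\phi]$, and suppose $\phi\tau\le1$. With $R=\sqrt{\mu/\rho}$, both sides of Theorem 3.3(a) have the same limit as $\rho\to0$.*

*(b) Let $A=I_n$ and $c=0$, let the $\ell_j$ be independent and uniform on $[-1/\psi,0]$, and suppose $\theta\rho<1$ and $\psi t<1$. For $1\le k<n$,*
$$
\liminf_{\delta\to0}\mathbb E\,\mathrm{err}_k\ge\binom nk(\psi t)^k(1-\psi t)^{n-k},\qquad\liminf_{\delta\to0}\mathbb E\,N_\epsilon\ge\Lambda_\ell\big(1-(\psi t)^{n-1}\big).
$$

*Proof.* (a) Here $z_j=c_j+\rho s_j$, so $\rho s_j^2\le\mu$. Thus $n_R=0$, $\rho R\to0$ and $z_j\to c_j$. Almost surely, $\nu(\mathcal K)=|\mathcal K|$ tends to $\#\{j:c_j<\tau\}$. This variable is binomial, and its $k$-th binomial moment is $\binom nk(\phi\tau)^k$.

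(b) Now $s_j(s_j+\ell_j)=\mu/(\rho+\delta^{-1})$, so $s_j\to-\ell_j$. Almost surely, $\mathcal D=\{j:-\ell_j<t\}$ for all small $\delta$. The size $d$ of this set is binomial with parameters $n$ and $\psi t$. The matrix $P^{-1}M$ is diagonal, with entries $1$ on $\mathcal K$ and $1+1/(\delta F_{jj})$ on $\mathcal D$. Almost surely the numbers $1/F_{jj}$ have distinct positive limits.

Suppose $k\le d<n$, and fix $\gamma\in(0,1)$. Choose an initial error whose squared $M$-norm has mass $1-\gamma$ on one kept coordinate and mass $\gamma/k$ on each of $k$ dropped coordinates. Let $q$ be the PCG error polynomial at step $k$. The error does not increase, so $|q|\le\sqrt{k/\gamma}$ at those $k$ eigenvalues.

The polynomial $\tilde q(w)=q(w/\delta)$ is therefore bounded at the $k+1$ nodes $0$ and $\delta+1/F_{jj}$, which have distinct limits. By interpolation its coefficients are bounded, so $q(1)=\tilde q(\delta)\to1$. Hence $\liminf\mathrm{err}_k\ge\sqrt{1-\gamma}$ for every $\gamma$, that is, $\mathrm{err}_k\to1$. In particular, on $\{d<n\}$ we have $N_\epsilon>d$ for all small $\delta$. Fatou's lemma gives both claims. ∎

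## 6 Concluding Remarks

For perturbed data, the memory of the sparsified preconditioner and the convergence of PCG obey the same estimate. Noise in the costs limits the redundant columns that are kept, and noise in the bounds limits the important columns that are dropped. Both statements hold for every constraint matrix.

The analysis has several limits. It counts columns and does not bound the fill in the Cholesky factor. It assumes exact arithmetic, and we report no numerical experiments. Admissibility in Corollary 4.4 is a hypothesis on the run, which we have not proved for the implementation in [1]. For non-diagonal $Q$ the results concern (2.3), and do not cover the diagonal approximation of $Q$ used with MINRES in [1]. Finally, we do not know whether the exponents of $\bar h$ in (4.2) are best possible.
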